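\documentclass[12pt,oneside,reqno]{amsart}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{tikz}
\usepackage{geometry}
\usepackage{hyperref}

\renewcommand{\epsilon}{\varepsilon}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\begin{document}
\title[The Asymmetric Colonel Blotto Game by Convexity]{The Asymmetric Colonel Blotto Game with Three Battlefields and Equal Forces: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
  The Asymmetric Colonel Blotto game is the Colonel Blotto game in which every allocation must be nondecreasing.
  For three battlefields and equal levels of force, a theorem of Rubinstein-Salzedo and Zhu identifies the equilibrium strategies as those whose marginals are uniform on three explicit intervals.
  We give a short, elementary proof of this theorem.
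  Exchanging coordinates between two best responses shows that the middle distribution function is convex, three of its values force it to be linear, and a scaling identity then determines the other two.
  No copulas, Lagrange multipliers, all-pay auctions, or preliminary theorem on atoms are needed.
\end{abstract}

\maketitle

\section{Introduction}

We begin with the history of the problem and the place of our proof in it.

In the Colonel Blotto game, which goes back to Borel~\cite{Borel53}, two players divide their forces among $n$ battlefields, and each battlefield goes to whoever sends more to it.
Roberson in~\cite{Roberson2006} determines the equilibrium payoffs of this game and, for most levels of force, the equilibrium marginal distributions.
His method draws on the theory of all-pay auctions, as developed in~\cite{BayeEtAl}.

Rubinstein-Salzedo and Zhu in~\cite{RSZ} introduce the Asymmetric Colonel Blotto game, which permits only nondecreasing allocations.
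Their main result~\cite[Theorem~3.3]{RSZ} concerns three battlefields and one unit of force for each player.
It says that the equilibrium strategies are exactly those with uniform marginals on $[0,\frac13]$, $[\frac16,\frac12]$, and $[\frac13,\frac23]$.

The hard part is uniqueness, and the only earlier proof we know is theirs.
It first excludes atoms by a case analysis.
It then uses Sklar's theorem on copulas and a Lagrangian to split the game into three all-pay auctions, and finally computes the multiplier.
The splitting is delicate: it lets the three marginals vary independently, although they must come from a single distribution on ordered triples with a fixed sum.

Our proof of uniqueness uses none of these steps.
We keep two ideas from the easy direction in~\cite{RSZ}, and verify both below: an equilibrium strategy supported on the boundary of a triangle, and the payoff of a pure strategy against it.
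The new observation is that one side of this triangle is the diagonal of a parallelogram of feasible allocations, and that this forces the middle distribution function to be convex.
The device behind it, exchanging coordinates between two points where an inequality is tight, is familiar from monotonicity arguments in optimal transport; see for instance~\cite{KimPass}.

Section~\ref{sec:model} fixes the model, Section~\ref{sec:proof} states and proves the theorem, and Section~\ref{sec:open} comments on larger numbers of battlefields.

\section{The model}
\label{sec:model}

This section recalls the game $ACB(m,m,3)$ of~\cite{RSZ}, which has three battlefields and $m>0$ units of force on each side.

\subsection{Players}
Each of two players chooses, without seeing the other's choice, a point of
\[
  \mathfrak{B}=\{(a,b,c)\in\mathbb{R}^3 \mid 0\le a\le b\le c,\ a+b+c=m\}.
\]
The two points are compared coordinate by coordinate.
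A player's \emph{score} is the number of coordinates in which that player's entry is larger, with a tie counting $\frac12$.
The two scores add up to $3$, and the \emph{payoff} is one third of the score.

\subsection{Strategies}
A \emph{strategy} is a Borel probability measure on $\mathfrak{B}$, and its \emph{marginals} are the distributions of the three coordinates.
The players draw their allocations independently, and the score of a strategy means its expected score.

\subsection{Nash equilibrium}
A \emph{Nash equilibrium} is a pair of strategies, each of which maximizes the score against the other.
An \emph{equilibrium strategy} is a member of such a pair.

\section{Equilibrium marginal distributions for three battlefields}
\label{sec:proof}

In this section we prove the following theorem.

\begin{theorem}[Rubinstein-Salzedo and Zhu,~\cite{RSZ}]
  \label{thm:main}
  The game $ACB(1,1,3)$ has Nash equilibria, and each of them pays $\frac12$ to both players.
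  A pair of strategies is a Nash equilibrium if and only if both strategies have first, second, and third marginals uniform on
  \[
    \left[0,\tfrac13\right],\qquad \left[\tfrac16,\tfrac12\right],\qquad \left[\tfrac13,\tfrac23\right],
  \]
  respectively.
\end{theorem}

To clear denominators we multiply all forces by $6$.
Thus $m=6$ from now on, and we call a strategy \emph{flat} if its marginals are uniform on $[0,2]$, $[1,3]$, and $[2,4]$.
Every $(a,b,c)\in\mathfrak{B}$ satisfies $a\le2\le c$ and $b\le3$, and also
\begin{equation}
  \label{eq:order}
  c-4=2-a-b\ge 2(1-b).
\end{equation}

Let us first exhibit a flat strategy.
Following~\cite{RSZ}, let $P$ choose $t$ uniformly in $[0,1]$ and then play one of
\[
  (t,\,3-2t,\,3+t),\qquad (2-t,\,2-t,\,2+2t),\qquad (2-2t,\,2+t,\,2+t),
\]
each with probability $\frac13$.
These points lie in $\mathfrak{B}$ and trace the three sides of a triangle (Figure~\ref{fig:triangle}).
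In each coordinate, one side sweeps out the whole required interval and the other two sweep out its two halves.
So each marginal has density $\frac16+\frac13=\frac12$ on its interval, and $P$ is flat.

\begin{figure}[htb]
  \centering
  \begin{tikzpicture}[scale=1.8]
    \fill[gray!25] (3,0) rectangle (4,1);
    \draw (2,2) -- (3,0) -- (6,0) -- cycle;
    \draw[ultra thick,blue] (2,2) -- (3,0) -- (4,1) -- cycle;
    \draw[dashed] (3.25,0.25) rectangle (3.75,0.75);
    \fill (3.25,0.25) circle (1.2pt) (3.75,0.75) circle (1.2pt);
    \filldraw[fill=white] (3.25,0.75) circle (1.2pt) (3.75,0.25) circle (1.2pt);
    \node[above] at (2,2) {$(2,2,2)$};
    \node[below] at (3,0) {$(0,3,3)$};
    \node[below] at (6,0) {$(0,0,6)$};
    \node[above right] at (4,1) {$(1,1,4)$};
  \end{tikzpicture}
  \caption{The set $\mathfrak{B}$, with $c$ horizontal and $a$ vertical, and the support of $P$ in blue. Lemma~\ref{lem:middle} compares the two black points with the two white points.}
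  \label{fig:triangle}
\end{figure}

\begin{lemma}
  \label{lem:easy}
  Any two flat strategies form a Nash equilibrium.
  In every Nash equilibrium, both players score $\frac32$ and both play $c\le4$ almost surely.
\end{lemma}

\begin{proof}
  Write $x_+=\max(x,0)$.
  By~\eqref{eq:order}, the score of $(a,b,c)\in\mathfrak{B}$ against a flat strategy is
  \begin{equation}
    \label{eq:flat}
    \frac{a+(b-1)_++\min(c-2,2)}{2}
    =\frac32+\frac{(1-b)_+-(c-4)_+}{2}
    \le\frac32-\frac{(c-4)_+}{4}.
  \end{equation}
  So a flat strategy guarantees either player at least $\frac32$.
  Since the scores add up to $3$, two flat strategies form a Nash equilibrium, and every Nash equilibrium gives both players exactly $\frac32$.
  Hence no reply to an equilibrium strategy scores more than $\frac32$.
  In particular, an equilibrium strategy scores at least $\frac32$ against $P$, and~\eqref{eq:flat} forces it to play $c\le4$ almost surely.
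\end{proof}

Now let $Q$ be any equilibrium strategy, and let $(X,Y,Z)$ have distribution $Q$.
We measure how far $Q$ is from being flat by
\[
  f(a)=\Pr(X<a)-\frac a2,\quad
  g(b)=\Pr(Y<b)-\frac{b-1}2,\quad
  h(c)=\Pr(Z<c)-\frac{c-2}2.
\]
These functions are left-continuous and have right limits, which we write as $g(b^+)$ and so on.

For $(a,b,c)\in\mathfrak{B}$, the quantity $\frac32+f(a)+g(b)+h(c)$ is the score against $Q$ with ties left out.
No reply to $Q$ scores more than $\frac32$, so
\begin{equation}
  \label{eq:ineq}
  f(a)+g(b)+h(c)\le0\qquad\text{for all }(a,b,c)\in\mathfrak{B}.
\end{equation}
The strategy $P$ scores at least $\frac32$ against $Q$, and it ties with probability $0$ because its own marginals are uniform.
So equality holds in~\eqref{eq:ineq} $P$-almost everywhere.
That is, for all $t$ in a set $T\subseteq(0,1)$ of full measure, which is in particular dense,
\begin{align}
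  f(t)+g(3-2t)+h(3+t)&=0, \label{eq:side1}\\
  f(2-t)+g(2-t)+h(2+2t)&=0, \label{eq:side2}\\
  f(2-2t)+g(2+t)+h(2+t)&=0. \label{eq:side3}
\end{align}

We first see what these equations say at two corners of the triangle.

\begin{lemma}
  \label{lem:corners}
  $g(2^+)=g(1^+)=h(4)=0$.
\end{lemma}

\begin{proof}
  Letting $t\downarrow0$ through $T$ in~\eqref{eq:side3} gives
  \[
    -\Pr(X=2)+g(2^+)+\Pr(Z=2)=0.
  \]
  Each of the two events says that $(X,Y,Z)=(2,2,2)$, so $g(2^+)=0$.

  Next let $t\uparrow1$ through $T$ in~\eqref{eq:side1}, and apply~\eqref{eq:ineq} to $(1-2\epsilon,1+\epsilon,4+\epsilon)$ with $\epsilon\downarrow0$.
  This gives
  \[
    f(1)+g(1^+)+h(4)=0\ge f(1)+g(1^+)+h(4^+),
  \]
  so $\Pr(Z=4)=h(4^+)-h(4)=0$.
  By Lemma~\ref{lem:easy} we have $Z<4$ almost surely, and then $Y>1$ almost surely by~\eqref{eq:order}.
  These two facts say that $h(4)=0$ and $g(1^+)=0$.
\end{proof}

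The next lemma is the main step.

\begin{lemma}
  \label{lem:middle}
  $g=0$ on $(1,3)$.
\end{lemma}

\begin{proof}
  Let $s,t\in T$.
  The allocations
  \[
    (s,\,3-s-t,\,3+t)\qquad\text{and}\qquad(t,\,3-s-t,\,3+s)
  \]
  belong to $\mathfrak{B}$, since their coordinates lie in $[0,1]$, $[1,3]$, and $[3,4]$.
  Add~\eqref{eq:ineq} at these two points, and subtract~\eqref{eq:side1} at $s$ and at $t$.
  All the terms in $f$ and $h$ cancel, leaving
  \[
    2g(3-s-t)\le g(3-2s)+g(3-2t).
  \]
  By left-continuity, $2g\bigl(\frac{x+y}2\bigr)\le g(x)+g(y)$ for all $x,y\in(1,3]$.
  Hence $g$ is convex on $(1,3]$: repeated bisection, as in~\cite{Jensen}, gives the convexity inequality for dyadic weights, and left-continuity gives it for all weights.

  Since $g(1^+)=0$ and $g(3)=\Pr(Y<3)-1\le0$, convexity gives $g\le0$ on $(1,3)$.
  It also makes $g$ continuous at $2$, so $g(2)=g(2^+)=0$.
  A convex function that attains its maximum on an open interval is constant there, so $g=0$ on $(1,3)$.
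\end{proof}

The two outer marginals now follow by scaling.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
  In view of Lemma~\ref{lem:easy} and the existence of $P$, it remains to show that $Q$ is flat.
  By Lemma~\ref{lem:middle}, equation~\eqref{eq:side2} at $t$ and equation~\eqref{eq:side3} at $t/2$ give
  \[
    h(2+2t)=-f(2-t)=h(2+t/2)
  \]
  for almost every $t\in(0,1)$.
  By left-continuity, $h(2+x)=h(2+x/4)$ for every $x\in(0,2]$.
  Iterating, we get
  \[
    h(2+x)=\lim_{k\to\infty}h(2+x/4^k)=h(2^+).
  \]
  So $h$ is constant on $(2,4]$, and the constant is $h(4)=0$.
  Now~\eqref{eq:side3} and left-continuity give $f=0$ on $(0,2)$.
  Thus $f$, $g$, and $h$ vanish on $(0,2)$, $(1,3)$, and $(2,4)$ respectively, which means that $Q$ is flat.
\end{proof}

\begin{remark}
  The only facts used about a tie are that the two shares are nonnegative and add up to $1$.
  So the same proof works for any fixed division of a tied battlefield, in agreement with a footnote in~\cite{RSZ}.
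\end{remark}

\section{Open problems}
\label{sec:open}

Rubinstein-Salzedo and Zhu ask for the equilibria of the game with equal forces and $n\ge4$ battlefields.
Our argument does not answer this, because, like theirs, it starts from a known equilibrium.
The exchange step itself is available for any $n$, provided the allocations produced by the exchange are still nondecreasing.
Can it be used to prove convexity or concavity of some equilibrium distribution functions for $n=4$ without knowing an equilibrium in advance?

\end{document}
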